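# The Total Loss in Average Reward over All Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that solves the Bellman equations with discount factor $\gamma$ loses at most $(1-\gamma)B$ in average reward, where $B$ is the span of the bias of an optimal policy. This bound is sharp for each $\gamma$. We ask whether a single MDP can make it sharp for all $\gamma$. As a function of the horizon $\gamma/(1-\gamma)$ the bound is not integrable, but we show that the loss is. With $n$ states, its integral over all horizons is at most $(n-1)B$, whatever the number of actions and however slowly the policies mix, and this constant is the best possible. More precisely, the loss lies below the maximum of $n-1$ nonincreasing curves, each of area at most $B$. Up to a factor of two in $n$ and a change of time scale, there is no other constraint. We deduce that an agent whose horizon equals its age has regret at most $3nB$ for all time, and we give versions for large state spaces. Finally, we show that the integral can be infinite for the optima found by following the approximate gradient of Baxter and Bartlett.

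## 1 Introduction

The discount factor is often a parameter of the solution method, while the quantity of real interest is the average reward. Each MDP then has a *loss curve*, which records how far the solution of the Bellman equations falls short of the best average reward at each horizon. Kakade [8] bounded the height of this curve using the mixing time of the optimal policy. In terms of the bias span $B$, his argument gives the bound $(1-\gamma)B$, and bounds of this form underlie later reductions from average to discounted reward [12, 13].

The examples which show that this bound is sharp choose the MDP after seeing $\gamma$. Suppose instead that the MDP is fixed and $\gamma$ is increased. Can the loss keep pace with the bound? Which curves can occur at all?

With finitely many actions the loss eventually vanishes [2], and there are estimates of the horizon $H_0$ at which this happens [3, 6]. Together with the pointwise bound, these limit the area under the curve to $B\ln(1+H_0)$. However, $H_0$ depends on the numerical data and is unbounded even for two states.

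We show that the area is at most $(n-1)B$, where $n$ is the number of states. The reason is that any loss at a given horizon forces the discounted shortfall of some state to reach a new maximum, and each state can do this only up to the level $B$. This leads to a nearly exact description of the possible loss curves. It also gives a regret bound, independent of time, for an agent that lengthens its horizon as it acts. Lastly, it separates the Bellman equations from direct gradient methods, for which [8] obtains the same pointwise bound.

## 2 The Decision Problem

We consider an MDP with $n$ states. Each state has a compact (for example, finite) set of actions, and the rewards and transition probabilities depend continuously on the action. A stationary policy $\mu$ has transition matrix $P(\mu)$, reward vector $r(\mu)$ and discounted value $J_\gamma(\mu)=\sum_{t\ge0}\gamma^tP(\mu)^tr(\mu)$. We write $e$ for the vector of ones and $\mathrm{sp}(v)=\max v-\min v$. Inequalities between vectors are componentwise. The following is assumed throughout.

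**Assumption 1.** *There are a policy $\mu^*$, a number $\eta^*$ and a vector $h$ such that*
$$\eta^*e+h=r(\mu^*)+P(\mu^*)h .$$

Thus $\mu^*$ has average reward $\eta^*$ and bias $h$. We put $B=\mathrm{sp}(h)$. In the setting of [8], where $P(\mu^*)$ has eigenvector matrix $S$ and second eigenvalue $\lambda_2$, diagonalizing gives $B\le 2\kappa_2(S)\|r\|/(1-|\lambda_2|)$. Our main theorem does not need $\mu^*$ to be optimal. Some later results use the optimality equation.

**Assumption 2.** *In addition, $\eta^*e+h\ge r(\mu)+P(\mu)h$ for every $\mu$.*

Both assumptions can be met if the action sets are finite and every policy has a unique stationary distribution [10].

The *horizon* is $H=\gamma/(1-\gamma)$. For each $H>0$ we fix, measurably in $H$, a policy $\mu_H$ that solves the Bellman equations, so that $J_\gamma(\mu_H)\ge J_\gamma(\mu)$ for all $\mu$. Its *loss* is
$$\ell(H)\equiv\eta^*-\pi' r(\mu_H),$$
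where $\pi$ is the stationary distribution of $P(\mu_H)$. If there are several, we take the one with the largest loss.

For a given policy and $x\ge0$, let
$$c=\eta^*e-r,\qquad L=I-P,\qquad A_x=(I+xL)^{-1}=\frac1{1+x}\sum_{t\ge0}\Big(\frac x{1+x}\Big)^tP^t .$$
The matrices $A_x$ are stochastic, commute with $P$ and with each other, and satisfy $\pi'A_x=\pi'$. Since $I+xL=P+(1+x)L$, we have
$$xA_xL=I-A_x,\qquad A_xL=\frac{I-A_xP}{1+x}. \tag{1}$$

Define the *shortfall* of $\mu$ at horizon $x$ by
$$U_x(\mu)\equiv xA_xc=x\eta^*e-\gamma J_\gamma(\mu),\qquad \gamma=\frac x{1+x}.$$
The optimal shortfall is $U_H\equiv U_H(\mu_H)=\min_\mu U_H(\mu)$, with $U_0=0$. For $\mu^*$ we have $c=-Lh$, so equation 1 gives
$$U_H(i)\le \frac{H}{1+H}\,\big(\max h-h(i)\big). \tag{2}$$
Under Assumption 2 every policy has $c\ge -Lh$, and hence
$$U_H(i)\ge \min h-h(i). \tag{3}$$
Since $\pi'U_H=H\ell(H)$, equation 2 yields the known pointwise bound
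$$\ell(H)\le \frac{B}{1+H}=(1-\gamma)B. \tag{4}$$

## 3 Total Loss of Maximizing Discounted Reward

For a fixed policy, differentiation gives
$$\frac{d}{dx}U_x(\mu)=A_x^2c,\qquad \frac{d^2}{dx^2}U_x(\mu)=-2LA_x^3c. \tag{5}$$
Let $d_H\equiv A_H^2c$ be the first derivative for the policy $\mu_H$ at $x=H$, and let $s(H)\equiv\max_i d_H(i)$. Then
$$\ell(H)=\pi'd_H\le s(H).$$
The following lemma turns this derivative into a comparison with every shorter horizon.

**Lemma 1.** *Let $i$ be a state at which $d_H$ is largest. Then for all $0\le x\le H$,*
$$U_H(i)\ge U_x(i)+(H-x)\,s(H).$$

*Proof.* All matrices here are those of $\mu_H$. We have
$$U_H(\mu_H)-U_x(\mu_H)=A_xA_H\big[H(I+xL)-x(I+HL)\big]c=(H-x)A_xA_Hc .$$
Also $A_xA_Hc=A_x(I+HL)d_H=d_H+(H-x)A_xLd_H$. Using equation 1 and $U_x\le U_x(\mu_H)$,
$$U_H-U_x\ge(H-x)\Big[d_H+\frac{H-x}{1+x}\big(d_H-A_xPd_H\big)\Big]. \tag{6}$$
The matrix $A_xP$ is stochastic, so $d_H-A_xPd_H$ is nonnegative at $i$. □

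The state $i$ does not depend on $x$. For each $H$ we fix one such state and call it the *witness* of $H$.

**Theorem 1.** *There are nonnegative, nonincreasing functions $g_1,\dots,g_n$ on $(0,\infty)$ such that*
$$\ell(H)\le s(H)\le G(H)\equiv\max_i g_i(H),\qquad \int_0^\infty g_i(H)\,dH\le\max h-h(i).$$
*One of them is identically zero. Consequently, with $\ell^+=\max(\ell,0)$,*
$$\int_0^\infty \ell^+(H)\,dH\le\int_0^\infty G(H)\,dH\le(n-1)B, \tag{7}$$
*and $H\ell^+(H)\to0$ as $H\to\infty$.*

*Proof.* Let $b_i=\max h-h(i)$, and let $E_i$ be the set of horizons with witness $i$ and $s(H)>0$. For $F\subseteq E_i$ define
$$g_F(x)=\sup\{s(H):H\in F,\ H\ge x\},$$
where the empty supremum is $0$. Put $g_i=g_{E_i}$. These functions are nonincreasing, and $s\le\max_ig_i$. Lemma 1 with $x=0$ and equation 2 give $s(H)\le b_i/H$ on $E_i$. Thus $g_i(x)\le b_i/x$, and $g_i=0$ if $i$ maximizes $h$.

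Suppose $F$ is finite. After discarding points that do not affect $g_F$, we may write $F=\{H_1<\dots<H_p\}$ with $s(H_1)>\dots>s(H_p)$. With $H_0=0$, Lemma 1 gives
$$\int_0^\infty g_F=\sum_{k=1}^p(H_k-H_{k-1})s(H_k)\le\sum_{k=1}^p\big(U_{H_k}(i)-U_{H_{k-1}}(i)\big)=U_{H_p}(i)\le b_i .$$

Now take any $0=x_0<x_1<\dots<x_q$ and $\epsilon>0$. Some finite $F\subseteq E_i$ has $g_F(x_k)\ge g_i(x_k)-\epsilon$ for $1\le k\le q$. Since $g_F$ is nonincreasing,
$$\sum_{k=1}^q(x_k-x_{k-1})g_i(x_k)\le b_i+\epsilon x_q .$$
Let $\epsilon\to0$. The supremum of these lower sums is $\int g_i$, so $\int g_i\le b_i$.

Equation 7 follows from $G\le\sum_ig_i$. Finally, $HG(H)\le2\int_{H/2}^HG\to0$. □

So no fixed MDP attains the rate in equation 4 as $\gamma\to1$, even with infinitely many actions. Quantitatively, among the horizons $1,2,4,\dots$, at most $2(n-1)/\epsilon$ have a loss exceeding $\epsilon B/H$. We next show that the constant in equation 7 is exact.

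**Theorem 2.** *For every $n\ge2$ and $\epsilon>0$, there is an MDP with $n$ states and at most two actions per state which satisfies Assumption 2 with $B=1$, in which every policy is irreducible, and for which $\int_0^\infty\ell\ge n-1-\epsilon$.*

*Proof.* Fix $M>1$ and a small $\xi>0$. The states are a hub $0$ and traps $1,\dots,n-1$. The hub moves to trap $j$ with probability $\xi^j$ and otherwise stays put, and its reward is $\sum_j\xi^j$. Trap $j$ has two actions:

- *Leave* moves to the hub, with reward $-1$.
- *Stay* moves to the hub with probability $\xi^n$ and otherwise stays put, with reward $-M^{-j}-\xi^n$.

Both assumptions hold with $\eta^*=0$, $h(0)=1$ and $h(j)=0$, where $\mu^*$ always leaves. The loss of a deterministic policy is $\sum\pi(j)M^{-j}$, summed over the traps in which it stays.

Fix $H$ with $M^{j-1}<1+H<M^j$, where $1\le j\le n-1$. At $\xi=0$, staying in trap $k$ is worth $-(1+H)M^{-k}$ and leaving is worth $-1$. These values differ, so for small $\xi$ the policy $\mu_H$ stays exactly in the traps $k\ge j$. The ratio $\pi(k)/\pi(0)$ is $\xi^{k-n}$ for these traps and $\xi^k$ for the others. Hence $\pi(j)\to1$ and $\ell(H)\to M^{-j}$ as $\xi\to0$. By Fatou's lemma,
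$$\liminf_{\xi\to0}\int_0^\infty\ell\ge(n-1)(1-1/M).$$
It remains to take $M$ large. □

The optimal policy in this example mixes almost in one step. Thus fast mixing of $\mu^*$ cannot remove the factor $n-1$.

The whole description in Theorem 1 also has a converse. Replacing $g(H)$ by $g(H/N)/N$ preserves both monotonicity and area, and we allow this change of time scale.

**Theorem 3.** *Let $g_1,\dots,g_k$ be nonnegative and nonincreasing, each with integral less than $B$. Let $0<x_1<\dots<x_m$, and choose any values $0<y_j\le\max_ig_i(x_j)$. For all large $N$ there is a finite MDP with $2k+1$ states, satisfying Assumption 2 with $\mathrm{sp}(h)=B$ and with every policy irreducible, such that*
$$\ell(Nx_j)=y_j/N,\qquad j=1,\dots,m .$$

*Proof.* Put $x_0=0$ and $x_{m+1}=\infty$. For each $i$, choose slopes $v_{i1}>\dots>v_{im}>v_{i,m+1}=0$ with $v_{ij}>g_i(x_j)$ for $j\le m$ and
$$\sum_{j=1}^mx_j(v_{ij}-v_{i,j+1})=\sum_{j=1}^m(x_j-x_{j-1})v_{ij}<B .$$
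This is possible because $\int g_i<B$. Choose $t_j\in(x_j,x_{j+1})$ close to $x_j$ and $z_{i1}>0$ small, and set $z_{i,j+1}=z_{ij}+t_j(v_{ij}-v_{i,j+1})$. Then all $p_{ij}\equiv z_{ij}/B$ lie in $(0,1)$. The lines $z_{ij}+xv_{ij}$ with indices $j$ and $j+1$ cross at $t_j$, so line $j$ is strictly the lowest at $x=x_j$.

The states are a hub $0$ and pairs $a_i,b_i$ for $i\le k$. Let $h(b_i)=B$, and let $h=0$ elsewhere. We specify transition rates and a penalty $\Delta$ for each action, using positive parameters $R,\xi,w_{ij}$.

- The hub has one action, with rate $\xi$ to each $a_i$ and $\Delta=0$.
- State $b_i$ has one action, with rate $R$ to $a_i$ and $\Delta=0$.
- State $a_i$ has actions $j=1,\dots,m+1$. Action $j$ has rate $Rp_{ij}/(1-p_{ij})$ to $b_i$, rate $\xi w_{ij}$ to the hub, and $\Delta=v_{ij}/(1-p_{ij})$.

If $Q$ is the rate matrix of a policy, let $P=I+Q/N$ and $r=-(Qh+\Delta)/N$. For large $N$ this defines an MDP. Since $r+Ph-h=-\Delta/N$, both assumptions hold with $\eta^*=0$, where $\mu^*$ uses action $m+1$. The loss of a policy is $\pi'\Delta/N$, and
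$$U_{Nx}(\mu)+h=(I-xQ)^{-1}(h+x\Delta).$$

Suppose $\mu$ uses action $j$ at $a_i$. With $\xi=0$, the entry of this vector at $a_i$ tends to $z_{ij}+xv_{ij}$ as $R\to\infty$. So, whatever the $w_{ij}$, we can take $R$ large and then $\xi$ small, independently of $N$, so that $\mu_{Nx_j}$ uses action $j$ at every $a_i$.

For that policy, $\pi(a_i)=\pi(0)/w_{ij}$ and $\pi(b_i)=\pi(a_i)p_{ij}/(1-p_{ij})$. Hence $\pi'\Delta=\sum_i\alpha_iv_{ij}$, where $\alpha_i=\pi(a_i)+\pi(b_i)$. By the choice of $w_{1j},\dots,w_{kj}$, the $\alpha_i$ can be any positive numbers with sum less than $1$, and they do not depend on $R$ or $\xi$. So $\pi'\Delta$ can take any value in $(0,\max_iv_{ij})$, and in particular the value $y_j$. □

## 4 Growing Horizon Methods

Equation 7 suggests that an agent which steadily lengthens its horizon should lose only a bounded amount in total. This is not immediate, since such an agent may never be near the stationary distribution of its current policy. We need to control what happens when the policy changes, and for this we use a standard property of lower envelopes.

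**Lemma 2.** *Let $F_\mu$ be twice continuously differentiable functions on $(0,\infty)$, with second derivatives bounded uniformly in $\mu$ on bounded intervals. Suppose $F(x)=\min_\mu F_\mu(x)$ is attained by $\mu_x$, and put $f(x)=F'_{\mu_x}(x)$. Then $F$ is locally Lipschitz and $F'=f$ almost everywhere. If $F''_{\mu_x}(x)\le\psi(x)$ for all $x$, with $\psi$ locally integrable, then*
$$f(H')-f(H)\le\int_H^{H'}\psi\qquad\text{for }0<H\le H'.$$

*Proof.* On a bounded interval, $F(x)-Kx^2$ is concave for large $K$. So $F$ is locally Lipschitz, has one-sided derivatives everywhere and a second derivative almost everywhere, and satisfies $F'_-(H')-F'_+(H)\le\int_H^{H'}F''$ for $H<H'$. Since $F\le F_{\mu_x}$ with equality at $x$, we have $F'_+(x)\le f(x)\le F'_-(x)$. For the same reason, $F''(x)\le F''_{\mu_x}(x)$ wherever $F''$ exists. □

By equation 5, the lemma applies to each coordinate of $U_x(\mu)$. This gives $\frac d{dH}U_H(i)\le G(H)$ almost everywhere, so the total increase of $U_H(i)$ is at most $(n-1)B$. Under Assumption 2 we also have $U_H\ge-B$. Hence *each relative value $\gamma J_\gamma(\mu_H,i)-H\eta^*$ has total variation at most $(2n-1)B$ over $0<\gamma<1$.*

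Now let $0<H_1\le H_2\le\cdots$, and suppose the agent acts according to $\mu_{H_t}$ at time $t$. Its *regret* $R_T$ is $T\eta^*$ minus its expected reward in the first $T$ steps.

**Theorem 4.** *Under Assumption 2, from every start state,*
$$R_T\le\sum_{t=1}^TG(H_t)+2nB .$$
*In particular, for $H_t=t$,*
$$R_T\le B\min\{3n,\ 5+3\ln T\}.$$
*For each $n\ge3$ there is an MDP with $B=1$ in which this schedule has $R_T\ge\frac14\min\{n-2,\lfloor\log_42T\rfloor\}$ for all $T$.*

*Proof.* Let $\Psi_H=U_H+Hd_H=(I+A_H)U_H$, with the matrices of $\mu_H$. Equations 2 and 3 give $|\Psi_H(i)|\le2B$. By equation 1, $L\Psi_H=(I+A_H)(I-A_H)c$, that is,
$$c=d_H+\Psi_H-P\Psi_H . \tag{8}$$

Apply Lemma 2 to the coordinates of $xU_x(\mu)$. For $\mu=\mu_H$ and $x=H$, the first derivative is $\Psi_H$. The second derivative is
$$2d_H-2HLA_Hd_H=2A_Hd_H\le2G(H)e .$$
Therefore
$$\Psi_{H'}(i)-\Psi_H(i)\le2\int_H^{H'}G\qquad(H\le H'). \tag{9}$$
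Since $\Psi_H\to0$ as $H\to0$, we also have $\Psi_{H_1}(i)\le2\int_0^{H_1}G$.

Let $i_t$ be the state at time $t$. Summing equation 8 along the trajectory,
$$R_T=E\Big\{\sum_{t=1}^Td_{H_t}(i_t)+\Psi_{H_1}(i_1)+\sum_{t=2}^T\big(\Psi_{H_t}-\Psi_{H_{t-1}}\big)(i_t)-\Psi_{H_T}(i_{T+1})\Big\}.$$
This is at most $\sum_tG(H_t)+2\int_0^\infty G+2B$, which proves the first bound. For $H_t=t$ we have $\sum_tG(t)\le\int_0^\infty G$, giving $3nB$. Using instead $G(H)\le B/H$ and $\Psi_1(i)\le2B$ gives $B(5+3\ln T)$.

For the lower bound, take an absorbing hub with reward $0$ and traps $1,\dots,n-1$. In trap $j$ the agent may stay, with reward $-4^{-j}$, or leave for the hub, with reward $-1$. If $j<n-1$ it may also advance to trap $j+1$, with reward $-1/4$. Both assumptions hold with $\eta^*=0$ and $B=1$. Start in trap $1$.

Suppose the agent is in trap $j<n-1$ at a time $t\le4^j/2$. Advancing and then staying is worth $-1/4-t4^{-j-1}\ge-3/8$, so the agent does not leave. At $t=4^j/2$, staying forever is worth less than $-1/2$, so it does not stay either. By induction it makes its $j$th advance by time $4^j/2$. Each advance costs $1/4$, and no reward is positive. □

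## 5 Large State Spaces

Theorem 1 improves on equation 4 only when the horizons span more than about $n$ doublings. We give two ways to replace $n$. The first uses the mixing of the policies that solve the Bellman equations. Let
$$\tau(\mu)\equiv\sum_{t\ge0}\max_{i,j}\|P^t(i,\cdot)-P^t(j,\cdot)\|_{TV},$$
which is at most twice the usual mixing time.

**Theorem 5.** *Suppose Assumption 2 holds and $\tau(\mu_H)\le\tau$ for all $H$. Then there is a single nonincreasing function $g$ with*
$$\ell(H)\le g(H)\le\ell(H)+\frac{4B\tau}{H^2},\qquad\int_\tau^\infty g\le3B .$$
*Hence $\int_0^\infty\ell\le B\,(3+\ln(1+\tau))$, and $\ell(H')\le\ell(H)+4B\tau/H^2$ whenever $H'\ge H$.*

*Proof.* The series for $A_H$ gives $\mathrm{sp}(A_Hv)\le\tau\,\mathrm{sp}(v)/H$. Since $d_H=A_HU_H/H$ and $\mathrm{sp}(U_H)\le2B$, we have $\mathrm{sp}(d_H)\le2B\tau/H^2$. Fix a state $i$ and put
$$g(H)=d_H(i)+2B\tau/H^2 .$$
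The two bounds on $g$ follow from $\ell(H)=\pi'd_H$.

By equations 1 and 5, the second derivative of $U_x(\mu_H)$ at $x=H$ is $\frac2H(A_H-I)d_H$, whose entries are at most $4B\tau/H^3$. Lemma 2 then shows that $g$ is nonincreasing. It also gives $\int_\tau^{X}d_H(i)\,dH=U_X(i)-U_\tau(i)$, which is at most $B$ by equations 2 and 3. Thus $\int_\tau^\infty g\le3B$. For $H\le\tau$ we integrate equation 4. □

Under uniform mixing, then, a longer horizon can hurt only at second order. That order is attained, by a version of Samuelson's reswitching example [11]. Let a hub offer either rest, with reward $0$, or a three-step tour with rewards $-\gamma_1\gamma_2$, $\gamma_1+\gamma_2$, $-1$, which starts with probability $1/2$ when chosen. Here $B$ and $\tau$ are bounded by absolute constants. One tour is worth $-(\gamma-\gamma_1)(\gamma-\gamma_2)$. So the loss is $0$ for $\gamma<\gamma_1$ and is $(1-\gamma_1)(1-\gamma_2)/4$ for $\gamma_1<\gamma<\gamma_2$.

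The second replacement for $n$ is a covering number, and it needs no mixing. Let the state space be any measurable space. Assume that the rewards and $h$ are bounded and that the policies $\mu_H$ exist. Define
$$\ell(H)=\sup_i\limsup_{T\to\infty}\frac1T\sum_{t<T}(P^tc)(i).$$
Equations 1, 2, 6 and 8 hold as before, with suprema in place of maxima.

**Theorem 6.** *Suppose the states can be covered by $k$ sets such that, for every $\gamma$, the optimal discounted value varies by at most $\delta>0$ on each set. Let $H_{m+1}\ge2H_m$ for all $m$. Then $H_m\ell(H_m)>4\delta$ for at most $kB/\delta$ indices $m$.*

*Proof.* Equation 8 gives $\ell(H)\le\sup d_H$. If $d_H(i)\ge\sup d_H-\epsilon$, then the bracket in equation 6 is at least $\sup d_H-(1+H)\epsilon$ at $i$. So if $H\ell(H)>4\delta$, some state $i$ has $U_H(i)\ge U_x(i)+2\delta$ for all $x\le H/2$.

Assign $H$ to a set $C$ of the cover that contains $i$, and let $u(x)=\sup_CU_x$. Then $u(H)\ge u(x)+\delta$ for all $x\le H/2$. Since $u(0)=0$ and $u\le B$, at most $B/\delta$ of the horizons $H_m$ are assigned to $C$. □

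In particular, if the optimal values are equicontinuous on a compact metric state space, then $\ell^+$ is $o(1-\gamma)$.

## 6 Direct Gradient Methods

For a parameterized policy $\mu(\theta)$, Baxter and Bartlett [1] ascend the approximate gradient $\gamma\pi(\theta)'\nabla P(\theta)J_\gamma(\theta)$. Theorem 2 of [8] states that this equals the gradient of $(1-\gamma)\pi(\theta)'J_\gamma(\tilde\theta)$ with respect to $\tilde\theta$, at $\tilde\theta=\theta$. The argument of Theorem 3 of [8] shows that equation 4 holds for any policy that does at least as well as $\mu^*$ from its own stationary distribution. Our Theorem 1 does not extend to such policies.

**Theorem 7.** *There is a three-state MDP and a class of policies $\{\mu(\theta):0<\theta<1\}\cup\{\mu^*\}$, in which $\mu^*$ has the largest average reward and satisfies Assumption 1 with $B=3$, such that for every $H>1$:*

1. *The approximate gradient flow converges from every $\theta$ to $\theta_H=1/H$.*
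2. *The policy $\mu(\theta_H)$ is the unique maximizer of $\pi(\theta_H)'J_\gamma(\mu)$ over the class.*
3. *Its loss is $1/(H+2)$.*

*Proof.* The states $1,2,3$ have rewards $0,1,-2$, and an action names the next state. The policy $\mu(\theta)$ either stays put or moves along the cycle $1\to2\to3\to1$. It moves with probability $\theta^2$ in state $1$ and with probability $\theta$ in the other two states. Its stationary distribution and average reward are
$$\pi(\theta)=\frac{(1,\theta,\theta)'}{1+2\theta},\qquad\eta(\theta)=-\frac{\theta}{1+2\theta}.$$
The policy $\mu^*$ moves from $1$ to $3$. From $2$ or $3$, it moves to $2$ with probability $2/3$ and to $3$ otherwise. It has $\eta^*=0$, $h=(-2,1,-2)'$ and $J_\gamma(\mu^*)=(-2\gamma,1,-2)'$.

Put $\lambda=1/H$. The vector $V=\gamma J_\gamma(\theta)$ solves $\lambda V=r+(P(\theta)-I)V$. Elimination gives
$$V_2-V_1=\frac{\lambda-\theta}{q(\theta)},\qquad q(\theta)=(\lambda+\theta+\theta^2)(\lambda+\theta)+\theta^3>0 .$$
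For any $x\in(0,1)$ we have $\pi(x)'(P(\theta)-I)V=\theta(\theta-x)(V_2-V_1)/(1+2x)$. Hence
$$(1-\gamma)\pi(x)'J_\gamma(\theta)=\eta(x)+\frac{\theta(\theta-x)(\lambda-\theta)}{(1+2x)\,q(\theta)} .$$

The derivative in $\theta$ at $\theta=x$ has the sign of $\lambda-x$, which proves the first claim. For $x=\lambda$, the last term is negative unless $\theta=\lambda$. Moreover, since $\gamma>1/2$,
$$\pi(\lambda)'J_\gamma(\mu^*)=-\frac{2\gamma+\lambda}{1+2\lambda}<-\frac{1+\lambda}{1+2\lambda}=\pi(\lambda)'J_\gamma(\lambda).$$
This proves the second claim. The third follows from $\eta(\lambda)=-1/(H+2)$. □

Here the ascent converges to the global maximum of its start state problem, and yet the area under its loss curve is infinite. Lemma 1 needs optimality from one particular state, and optimality on average over the stationary distribution does not supply it.

## 7 Discussion

A bound of order $1-\gamma$ is the right guarantee for one discount factor and an unknown MDP, but it overstates what can happen in one MDP across discount factors. Each state has a budget of at most $B$, which it may spend at one scale or spread over many. Theorem 3 shows that little else constrains the curve. The approximate gradient obeys the same pointwise bound but has no such budget.

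The dependence of the discounted *value* on $\gamma$ has been studied before. Lehrer, Solan and Solan [9] characterize the functions that arise as values of finite MDPs. Convergence of the relative values as $\gamma\to1$ is known in general convex settings, through arguments with limiting occupation measures [4, 7]. We do not know of an earlier bound on their total variation, or on the integral of the loss, in terms of $n$ and $B$ alone. The choice of witness in Lemma 1 is a relative of the cycle lemma [5], which finds a starting point on a cycle from which every partial average is at least the mean.

Two questions remain. The number of states needed to realize $k$ general curves lies between $k+1$ and $2k+1$, and we have not determined it. Also, Lemma 1 uses the fact that one agent chooses all the actions, and we do not know which parts of Theorem 1 survive in two-player games.
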